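# Generators of hierarchical log-linear models and the shortest chordless cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

Eriksen (2005) describes a log-linear model by its generator: the minimal events whose probabilities are determined by the sufficient marginals. We ask when the generator of a hierarchical model, on a table without structural zeroes, consists of the cells of its marginal tables and nothing else. This is known to hold for decomposable models. We show that it holds if and only if the model is graphical and its graph has no chordless cycle of length four. Longer chordless cycles do no harm.

This is the first case of a graded theorem. For every $k\ge1$ the following are equivalent. The model is graphical, with no chordless cycle of length $4,\dots,2k+2$. Every function in the model space with values in $\{0,\dots,k\}$ is a sum of indicators of marginal cells. Every positive distribution in the model with at most $k+1$ distinct probabilities is recovered from its marginals by the closed formula of the decomposable case, written with Möbius exponents. We also determine the generator completely for triangle-free graphs.

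**Key words:** generator, marginal event, hierarchical model, chordless cycle, collapsibility, marginal polytope, Vorob'ev's theorem.

## 1 Introduction

Suppose that some marginal tables of a contingency table are known. Which events then have a known probability? Disjoint unions of marginal cells certainly do. This paper determines when there are no others.

The question comes from the coordinate-free theory of Eriksen (2005). There a model is given by a family of events, which is first replaced by its *generator*, and factorization with zeroes is defined relative to the generator. Eriksen proves that a decomposable family is its own generator, and leaves aside the construction of generators in general. It is therefore not clear for which ordinary hierarchical models his notion of factorization is the usual one.

One might expect the answer to be decomposability, as it is for the extension of consistent marginals (Vorob'ev 1962; Kellerer 1964), and for rational estimates and closure under limits in graphical models (Geiger *et al.* 2006). It is not. For graphical models the only obstruction is the chordless four-cycle. More generally, the length of the shortest chordless cycle tells exactly how many values a function may take before the theory of decomposable models fails for it.

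The obstructions themselves are well known. The four-cycle event is the support of the non-factorizing distribution of Moussouris (1974), and it expresses the Bell inequality of Clauser *et al.* (1969). Longer cycles give the cycle inequalities of Barahona and Mahjoub (1986). The closest earlier work is Sullivant (2006), who counts the values taken by these inequalities. Using a complete list of facets, he classifies the binary models with two-factor interactions in which every facet takes two values. No such list is available for general graphical models. Our contribution is the converse bound, for arbitrary cliques and numbers of levels: nothing fails earlier than the shortest cycle does. Deciding whether a given count can be evaluated from summary tables is a linear problem that has been studied for statistical databases (Malvestuto 1993), but we know of no earlier characterization of the kind given here.

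The closed formula that we obtain is the cluster variation formula of Kikuchi (1951), in the form of An (1988). It is known to be exact on junction trees and for certain special Hamiltonians, see Pelizzola (2005). Our condition restricts only the cycle lengths and the number of values.

Two theorems in other subjects are graded by the shortest chordless cycle in a similar way: Eisenbud *et al.* (2005) on linear syzygies, and Blekherman *et al.* (2017) on positive semidefinite completion. We do not use them. Our proof exchanges two configurations on part of the set where they disagree, an idea taken from van den Berg (1993). It then subtracts a minimum over a set of variables, as in the propagation algorithm of Dawid (1992).

## 2 Preliminaries and notation

We begin with the smallest graphical model that has an unexpected event.

**Example 2.1.** Let $X_1,\dots,X_4$ take the values $\pm1$, and consider the model given by the four-cycle $1,2,3,4$. The function

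$$F=X_2(X_1+X_3)+X_4(X_1-X_3)$$

takes only the values $\pm2$, since exactly one bracket vanishes. The event $e=\{F=2\}$ has indicator $\frac12+\frac14F$. So $P(e)$ is determined by the four two-way marginals. Yet every cell of these marginals meets both $e$ and its complement. Up to relabelling, the uniform distribution on $e$ is the example of Moussouris (1974). ■

The following notions are those of Eriksen (2005).

**Definition 2.1.** A **paving** $\mathcal A$ is a non-empty family of events in a finite set $\Omega$. Let $L(\mathcal A)$ be the linear span of their indicators and the constants.

An event $e$ is a **marginal event** if $1_e\in L(\mathcal A)$. The minimal non-empty marginal events form the **generator** $\gamma(\mathcal A)$.

We write $\overline M(\mathcal A)$ for the set of distributions of the form $P(\omega)=\prod_{a\in\mathcal A,\ a\ni\omega}\lambda_a$ with all $\lambda_a\ge0$. □

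An event is marginal exactly when its probability is a function of the probabilities $P(a)$, $a\in\mathcal A$. By removing minimal events one at a time, every marginal event is seen to be a disjoint union of members of $\gamma(\mathcal A)$. Eriksen's extended model is $\overline M(\gamma(\mathcal A))$.

### 2.1 Hierarchical models

Throughout, $V$ is a finite set of variables. Each $v\in V$ has a finite set $I_v$ of at least two levels, and $\Omega=\prod_{v}I_v$. A function of $\omega_U=(\omega_v)_{v\in U}$ is also regarded as a function on $\Omega$.

**Definition 2.2.** Let $\Delta$ be a family of subsets of $V$, called **faces**, which is closed under taking subsets and contains $\emptyset$ and all singletons.

A **cell** is an event $[x_K]=\{\omega\mid\omega_K=x_K\}$ with $K\in\Delta$. The cells of the maximal faces form the paving $\mathcal C(\Delta)$. We put $L(\Delta)=L(\mathcal C(\Delta))$, which is the space of sums $\sum_{K\in\Delta}g_K(\omega_K)$. The **hierarchical model** $M(\Delta)$ consists of the positive distributions $P$ with $\log P\in L(\Delta)$.

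The graph $G$ of $\Delta$ has the two-element faces as edges. We call $\Delta$ **graphical** if every clique (complete subset) of $G$ is a face. A chordless cycle always has length at least four.

The **cycle index** $\ell(\Delta)$ is $3$ if $\Delta$ is not graphical. Otherwise it is the length of a shortest chordless cycle of $G$, or $\infty$ if there is none. □

Thus $\ell(\Delta)=\infty$ describes the decomposable graphical models, and $\overline M(\mathcal C(\Delta))$ is the set of distributions that factorize in the usual sense (Lauritzen 1996).

For $U\subseteq V$, let $\Delta_U$ consist of the faces contained in $U$. If $\Delta$ is graphical, then so is $\Delta_U$, and $\ell(\Delta_U)\ge\ell(\Delta)$. For a face $K$, let $N(K)$ be the set of vertices outside $K$ that are adjacent to every vertex of $K$. The **star** of $K$ is $\operatorname{st}(K)=K\cup N(K)$. In particular $\operatorname{st}(\emptyset)=V$.

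Finally we need the Möbius numbers

$$c_K=\sum_{K'\in\Delta,\ K'\supseteq K}(-1)^{|K'\setminus K|},\qquad K\in\Delta .$$

Interchanging the order of summation gives

$$\sum_{K\in\Delta,\ K\supseteq S}c_K=1,\qquad S\in\Delta. \tag{1}$$

## 3 The generator of a hierarchical model

The question of the introduction has the following answer, which is proved in appendix C.1.

**Theorem 3.1.** *The following are equivalent.*

1. *$\Delta$ is graphical and $G$ has no chordless four-cycle.*
2. *$\gamma(\mathcal C(\Delta))=\mathcal C(\Delta)$. Equivalently, every marginal event is a disjoint union of cells.*
3. *$\overline M(\gamma(\mathcal C(\Delta)))=\overline M(\mathcal C(\Delta))$. That is, factorization in Eriksen's sense is factorization in the usual sense.*

So the cells form a generator for the five-cycle, and for all finite induced subgraphs of the triangular and honeycomb lattices. One cannot prove this by discarding the edges that an event does not use and appealing to the decomposable case.

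**Example 3.1.** Let $G$ be a wheel with binary variables $X_1,\dots,X_n$ on the rim, $n\ge5$, and a hub $Y$ with $n$ levels. Then $\ell=n$. With indices modulo $n$, the event

$$\bigcup_{i=1}^n\{Y=i,\ X_i=X_{i+1}=1\}$$

is marginal, and its indicator has an interaction along every edge of $G$. It belongs to no decomposable graphical submodel. The cycle is broken only within each context $Y=i$. ■

Events are functions with two values. Allowing more values gives the main theorem, whose proof is in appendix B. We write $P_K$ for the marginal of $P$ on $K$.

**Theorem 3.2.** *Let $k\ge1$. The following are equivalent.*

*(i) $\ell(\Delta)\ge2k+3$.*

*(ii) Every $g\in L(\Delta)$ with values in $\{0,1,\dots,k\}$ is a sum of indicators of cells.*

*(iii) Every $P\in M(\Delta)$ that takes at most $k+1$ distinct values satisfies*

$$P(\omega)=\prod_{K\in\Delta}P_K(\omega_K)^{c_K},\qquad\omega\in\Omega. \tag{2}$$

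*(iv) If $g\in L(\Delta)$ is non-negative and takes at most $k+1$ distinct values, then $\{g>0\}$ is a union of cells.*

When $\ell=\infty$, every $k$ is allowed. Then (2) is the familiar quotient of clique marginals by separator marginals, which is the graphical case of Eriksen's factorization theorem.

If there are four-cycles, the generator is larger than $\mathcal C(\Delta)$. For triangle-free graphs, such as the square lattice, we can say exactly what must be added.

**Definition 3.1.** A **sign** of the variable $v$ is a non-constant function $I_v\to\{-1,1\}$. Let $v_1,v_2,v_3,v_4$ be a four-cycle of $G$, and let $s_i$ be a sign of $v_i$. We call

$$\{s_2(s_1+s_3)+s_4(s_1-s_3)=2\}$$

a **Moussouris event**. □

**Theorem 3.3.** *If $G$ has no triangles, then $\gamma(\mathcal C(\Delta))$ consists of $\mathcal C(\Delta)$ and the Moussouris events.*

The proof is in appendix C.2. For binary variables, the list can also be read off from the classification of Boolean functions of real degree two (Camion *et al.* 1992). When four-cycles and large cliques occur together, the generator can be doubly exponential in the number of variables.

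**Example 3.2.** Take $2n$ variables $X_i,X_i'$ with values $\pm1$, and the graphical model in which the only non-adjacent pairs are $\{X_i,X_i'\}$. Then $|\mathcal C(\Delta)|=4^n$. Put $\tau_i=X_iX_i'$ and $X^S=\prod_{i\in S}X_i$. The space $L(\Delta)$ consists of the functions

$$h=\sum_{S\subseteq\{1,\dots,n\}}X^Sh_S(\tau_S).$$

For any $\varphi:\{\pm1\}^n\to\{\pm1\}$, the function $F=X_1\cdots X_n\,\varphi(\tau)$ lies in $L(\Delta)$, so $\{F=1\}$ is marginal. These functions give the Bell inequalities of Werner and Wolf (2001) and Żukowski and Brukner (2002).

A function $h\in L(\Delta)$ vanishes outside $\{F=1\}$ exactly when $hF=h$, that is, when $h_{S^c}=\varphi h_S$ for all $S$. If $h_S\ne0$ for a non-empty proper subset $S$, then neither $h_S$ nor $h_{S^c}$ has a zero. In that case $\varphi$ is a product of a $\pm1$-valued function of $\tau_S$ and one of $\tau_{S^c}$. For all other $\varphi$, the function $h$ is a multiple of $1+F$, and the event is minimal. At most $2^{n-1}\cdot2^{2+2^{n-1}}$ functions $\varphi$ are such products. Hence

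$$|\gamma(\mathcal C(\Delta))|\ge2^{2^n}-2^{\,n+1+2^{n-1}}.$$ ■

## 4 Inference from the marginal tables

A graphical model is collapsible onto $U$ only if every connected component of $V\setminus U$ has a complete boundary (Asmussen and Edwards 1983). This fails for the star of any vertex on a chordless cycle. The key step towards theorem 3.2 is that distributions with few values collapse onto stars nevertheless. It is proved in appendix B.2.

**Proposition 4.1.** *Suppose that $\ell(\Delta)\ge2k+3$ and that $g\in L(\Delta)$ takes at most $k+1$ values. Let $K\in\Delta$ and $U=\operatorname{st}(K)$. Then, for every real $\theta$, the functions*

$$x_U\mapsto\log\sum_{\omega_U=x_U}e^{\theta g(\omega)}\qquad\text{and}\qquad x_U\mapsto\min_{\omega_U=x_U}g(\omega)$$

*belong to $L(\Delta_U)$.*

We turn to two consequences of theorem 3.2, both proved in appendix C.3.

The faces of the marginal polytope correspond to the zero sets of the non-negative functions $g\in L(\Delta)$. The maximum likelihood estimate fails to exist in $M(\Delta)$ exactly when the data lie in the zero set of such a function $g\neq0$ (Fienberg and Rinaldo 2012). An empty marginal cell is the visible way for this to happen. The next result measures how complicated the other ways must be.

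**Corollary 4.1.** *Let $\ell=\ell(\Delta)$ be finite. Consider the non-negative $g\in L(\Delta)$ for which $\{g>0\}$ is not a union of cells. The least number of values taken by such a function is $\lfloor(\ell+1)/2\rfloor$. In particular, every facet inequality of the marginal polytope, other than non-negativity of a cell, takes at least this many values on $\Omega$.*

A family $\mu=(\mu_K)_{K\in\Delta}$ of distributions is **consistent** if $\mu_S$ is a marginal of $\mu_K$ whenever $S\subseteq K$. It assigns to $g=\sum_Kg_K$ the number $\mu(g)=\sum_K\mu_K(g_K)$, which does not depend on the representation of $g$. A consistent family need not come from a joint distribution, so $\mu(g)$ may fall outside the range of $g$.

**Corollary 4.2.** *Let $k\ge1$. Then $\ell(\Delta)\ge2k+3$ if and only if*

$$\min g\le\mu(g)\le\max g$$

*for every consistent family $\mu$ and every integer-valued $g\in L(\Delta)$ with $\max g-\min g\le k$.*

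Under this condition, the linear programming relaxation over consistent families finds the exact minimum of every such $g$. The facets of the marginal polytope are given by integer-valued functions. Letting $k\to\infty$ therefore recovers Vorob'ev's theorem: all consistent families extend to $\Omega$ if and only if $\ell=\infty$.

## 5 Concluding remarks

The results need a complete table. If structural zeroes force two neighbours on a five-cycle to be equal, the event of example 2.1 reappears.

Positivity in theorem 3.2(iii) is also needed. On a cycle of any length, give probability $\frac12$ to each of the two constant binary configurations. The right-hand side of (2) then equals $1$ at these configurations. Moreover, (2) is an identity for the distributions described in the theorem. It is not a formula for the maximum likelihood estimate in the full model $M(\Delta)$.

We leave two questions open. Under condition (i), is every non-negative real $g\in L(\Delta)$ with at most $k+1$ values a non-negative combination of cell indicators? And is every such $g$ contained in a decomposable log-linear submodel of $L(\Delta)$, in Eriksen's sense?

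## A Properties of hierarchical models

A **$v$-difference** of $h$ is the function obtained by subtracting its values at two levels of $v$, with the other variables held fixed. An **$S$-difference** is obtained by taking a $v$-difference for every $v\in S$. The following facts are standard.

**Lemma A.1.** *A function $h$ lies in $L(\Delta)$ if and only if its $S$-differences vanish for all $S\notin\Delta$. If $\Delta$ is graphical, it suffices to check the non-adjacent pairs $S$.*

*Proof.* An $S$-difference annihilates any function of $\omega_K$ with $S\not\subseteq K$. Conversely, fix $o\in\Omega$. Möbius inversion gives

$$h=\sum_{S\subseteq V}h_S,\qquad h_S(\omega_S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}h(\omega_T,o_{V\setminus T}), \tag{3}$$

and each value of $h_S$ is a value of an $S$-difference. If $\Delta$ is graphical, every non-face contains a non-adjacent pair. □

**Lemma A.2.** *Every member of $\mathcal C(\Delta)$ is a minimal marginal event.*

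*Proof.* Let $K$ be a maximal face, and let $h\in L(\Delta)$ vanish outside $[x_K]$. For $v\notin K$, take a $(K\cup\{v\})$-difference in which one of the two levels of each $u\in K$ is $x_u$. It vanishes by lemma A.1. Only two of its terms lie in $[x_K]$, and they form a $v$-difference. So $h$ is constant on $[x_K]$. □

**Lemma A.3.** *Let $h\in L(\Delta)$, $v\in V$ and $W=\operatorname{st}(\{v\})$. Neither*

$$h-\min_{\omega_{V\setminus W}}h\qquad\text{nor}\qquad h-\log\sum_{\omega_{V\setminus W}}e^{h}$$

*depends on $\omega_v$.*

*Proof.* Write $h=h_1(\omega_W)+h_2(\omega_{V\setminus\{v\}})$. The term $h_1$ cancels in both expressions. □

## B Proof of the main theorem

In sections B.1–B.4 we assume that $\ell(\Delta)\ge2k+3$, except for the last implication of section B.4.

### B.1 Exchanging two configurations

Let $z,z'\in\Omega$ differ exactly on the set $D$, and let $u\in D$. For $0\le j\le2k$, let $D_j$ be the set of vertices at distance $j$ from $u$ in the subgraph induced by $D$. Let $D_{2k+1}$ be the rest of $D$. Some of these layers may be empty.

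The **$j$th exchange** replaces $(z,z')$ by the pair $(w,w')$ obtained by interchanging their values on $D_0\cup\dots\cup D_j$. We call it **free** for $g$ if

$$g(w)+g(w')=g(z)+g(z').$$

**Lemma B.1.** *Let $g\in L(\Delta)$ take at most $k+1$ values. Then the $j$th exchange is free for some $j\le2k$. Performing the first free exchange is an involution on the set of pairs that differ at $u$.*

*Proof.* For $t\in\{0,1\}^{2k+2}$, indexed by $0,\dots,2k+1$, let $f(t)$ be the value of $g$ at the configuration that equals $z'$ on the layers with $t_j=1$ and equals $z$ elsewhere. The part of a face that lies in $D$ is contained in two consecutive layers. Hence

$$f(t)=c+\sum_{j=0}^{2k+1}\alpha_jt_j+\sum_{j=0}^{2k}\beta_jt_jt_{j+1}.$$

For the $j$th exchange this gives

$$g(z)+g(z')-g(w)-g(w')=\beta_j .$$

So the exchange is free exactly when $\beta_j=0$.

Suppose that $\beta_0,\dots,\beta_{2k}$ are all non-zero. When the odd coordinates are fixed, $f$ is an affine function of $t_0,t_2,\dots,t_{2k}$. The coefficient of $t_{2i}$ is

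$$\alpha_{2i}+\beta_{2i-1}t_{2i-1}+\beta_{2i}t_{2i+1},$$

where the middle term is absent for $i=0$. Since $\beta_{2i}\ne0$, we can choose $t_1,t_3,\dots,t_{2k+1}$ in turn so that all $k+1$ coefficients are non-zero. Start at the minimum of this affine function and change the even coordinates one at a time. This produces $k+2$ strictly increasing values of $g$, a contradiction.

Now let $j$ be the first index with $\beta_j=0$. The exchanged pair has the same set $D$ and the same layers. Its function $f$ is obtained by substituting $1-t_i$ for $t_i$ when $i\le j$. This changes the sign of $\beta_j$ and leaves the other $\beta_i$ unchanged. So the first free exchange of the new pair is again the $j$th, and it restores $(z,z')$. □

**Lemma B.2.** *Let $K\in\Delta$, and let $u,v\in\operatorname{st}(K)$ be distinct and non-adjacent. Every path from $u$ to $v$ whose interior avoids $\operatorname{st}(K)$ has at least $2k+1$ edges.*

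*Proof.* Both $u$ and $v$ lie in $N(K)$. Let $u=p_0,p_1,\dots,p_r=v$ be a shortest such path. It has no chords, and $r\ge2$. Since $p_1\notin\operatorname{st}(K)$, some $y\in K$ is not adjacent to $p_1$. Let $i\ge2$ be the first positive index for which $p_i$ is adjacent to $y$. It exists because $v\in N(K)$. Then $y,p_0,\dots,p_i$ is a chordless cycle of length $i+2\ge4$. Therefore $r\ge i\ge2k+1$. □

### B.2 Proof of proposition 4.1

Let $u,v\in U=\operatorname{st}(K)$ be distinct and non-adjacent. Choose two levels of $u$ and two levels of $v$, and fix the other variables in $U$. This gives four configurations $x^{00},x^{10},x^{01},x^{11}$ on $U$, where the first index refers to $u$. Put

$$\mathcal P=\{(z,z')\mid z_U=x^{00},\ z'_U=x^{11}\},\qquad\mathcal Q=\{(z,z')\mid z_U=x^{10},\ z'_U=x^{01}\}.$$

For a pair in either set we have $D\cap U=\{u,v\}$. By lemma B.2, $v$ lies in the last layer $D_{2k+1}$. So the first free exchange interchanges the values at $u$ and leaves those at $v$ in place. By lemma B.1 it is a bijection from $\mathcal P$ to $\mathcal Q$ that preserves $g(z)+g(z')$.

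Let $F(x_U)$ and $m(x_U)$ be the sum and the minimum in the proposition. Summing $e^{\theta(g(z)+g(z'))}$ over $\mathcal P$ and over $\mathcal Q$ gives

$$F(x^{00})F(x^{11})=F(x^{10})F(x^{01}).$$

Minimizing $g(z)+g(z')$ over the two sets gives

$$m(x^{00})+m(x^{11})=m(x^{10})+m(x^{01}).$$

Thus all $\{u,v\}$-differences of $\log F$ and of $m$ vanish. Lemma A.1 completes the proof. □

### B.3 Proof that (i) implies (ii)

We use induction on $|V|$. If $V=\emptyset$, then $g$ is a non-negative integer multiple of $1_\Omega$, and $\Omega$ is the cell of the empty face.

Otherwise choose $v\in V$. Put $U=\operatorname{st}(\{v\})$, and let $m(\omega_U)$ be the minimum of $g$ over the variables outside $U$. Both $m$ and $g-m$ have values in $\{0,\dots,k\}$. By proposition 4.1, $m\in L(\Delta_U)$.

Fix a level $i$ of $v$. Setting $\omega_v=i$ in $m$ gives a member of $L(\Delta_{N(\{v\})})$. By induction it is a sum of indicators of cells $[x_K]$ with $K\subseteq N(\{v\})$. Each $K\cup\{v\}$ is a clique, and hence a face. Multiplying by the indicator of $\{\omega_v=i\}$ and summing over $i$ expresses $m$ as a sum of cell indicators.

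The function $g-m$ lies in $L(\Delta)$, and by lemma A.3 it does not depend on $\omega_v$. So it lies in $L(\Delta_{V\setminus\{v\}})$. By induction it is also a sum of cell indicators. □

### B.4 Proof that (i) implies (iii), and (iii) implies (iv)

Put $g=\log P$. Let $P^\theta$ be the distribution proportional to $e^{\theta g}$, and put $h^\theta_U=\log P^\theta_U$. For $S\in\Delta$ define

$$R^\theta_S=h^\theta_{\operatorname{st}(S)}-\sum_{K\in\Delta,\ K\supseteq S}c_Kh^\theta_K .$$

This is a function of $\omega_{\operatorname{st}(S)}$. We show by downward induction on $|S|$ that $R^\theta_S=0$ for all $\theta$. The case $S=\emptyset$, $\theta=1$ is (2).

Let $v\in N(S)$. Then $S\cup\{v\}$ is a face, and its star is the star of $\{v\}$ in $\Delta_{\operatorname{st}(S)}$. By proposition 4.1, $h^\theta_{\operatorname{st}(S)}\in L(\Delta_{\operatorname{st}(S)})$. Lemma A.3 therefore shows that

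$$h^\theta_{\operatorname{st}(S)}-h^\theta_{\operatorname{st}(S\cup\{v\})}$$

does not depend on $\omega_v$. By induction, $h^\theta_{\operatorname{st}(S\cup\{v\})}$ is the sum of the terms $c_Kh^\theta_K$ with $K\supseteq S\cup\{v\}$. The remaining terms do not involve $v$. So $R^\theta_S$ does not depend on $\omega_v$. This holds for every $v\in N(S)$, and thus $R_S^\theta$ is a function of $\omega_S$ alone. For maximal $S$ the set $N(S)$ is empty, and no induction hypothesis is needed.

It remains to show that this function is zero. With expectations taken under $P^\theta$,

$$\frac{\partial}{\partial\theta}h^\theta_U=E(g\mid\omega_U)-E(g).$$

For every $U\supseteq S$, the conditional expectation of the right-hand side given $\omega_S$ is the same function, namely $E(g\mid\omega_S)-E(g)$. Since $\partial R^\theta_S/\partial\theta$ is a function of $\omega_S$, equation (1) gives

$$\frac{\partial}{\partial\theta}R^\theta_S=\Big(1-\sum_{K\supseteq S}c_K\Big)\big(E(g\mid\omega_S)-E(g)\big)=0 .$$

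At $\theta=0$ we have $h^0_U=-\sum_{v\in U}\log|I_v|$. For $v\in\operatorname{st}(S)$, the coefficient of $-\log|I_v|$ in $R^0_S$ is $1-\sum_{K\supseteq S\cup\{v\}}c_K$, which is zero by (1). Hence $R^\theta_S=0$ for all $\theta$, and (iii) follows.

Next assume only (iii), and let $g$ be as in (iv). If $g$ has no zero, then $\{g>0\}=\Omega$ is a cell. Otherwise apply (2) to the distribution proportional to $e^{-\theta g}$. Take logarithms, divide by $-\theta$ and let $\theta\to\infty$. This gives

$$g(\omega)=\sum_{K\in\Delta}c_K\,m_K(\omega_K),$$

where $m_K(\omega_K)\ge0$ is the minimum of $g$ on $[\omega_K]$. If $g(\omega)>0$, some $m_K(\omega_K)$ is positive. The cell $[\omega_K]$ then contains $\omega$ and lies in $\{g>0\}$. □

### B.5 Proof that (ii) and (iv) each imply (i)

Both implications follow from the next lemma, because $\ell\le2k+2$ implies $\lfloor(\ell-1)/2\rfloor\le k$.

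**Lemma B.3.** *If $\ell=\ell(\Delta)$ is finite, there is a non-zero $g\in L(\Delta)$ with values in $\{0,\dots,\lfloor(\ell-1)/2\rfloor\}$ that has a zero in every cell.*

*Proof.* Choose a sign $s_v$ for every variable.

Suppose first that $\Delta$ is not graphical. Take a minimal clique $S$ that is not a face. Then $|S|\ge3$, and all proper subsets of $S$ are faces. Let $a,b\in\{\pm1\}^S$ differ in exactly three coordinates, and put

$$g=\prod_{v\in S}\frac{1+a_vs_v}2+\prod_{v\in S}\frac{1+b_vs_v}2 .$$

This is the indicator of $\{s_S\in\{a,b\}\}$. The two terms of top degree cancel, so $g\in L(\Delta)$. Any cell leaves some variable of $S$ free. It therefore contains two points whose sign patterns on $S$ differ in exactly one coordinate, and $g$ vanishes at one of them at least.

Otherwise take a chordless cycle $v_1,\dots,v_\ell$. Impose the conditions $s_{v_i}=s_{v_{i+1}}$ for $i<\ell$, and $s_{v_\ell}\ne s_{v_1}$. The number $\nu$ of violated conditions lies in $L(\Delta)$. It is always odd, and every odd set of conditions is the violated set of some configuration. Put $g=(\nu-1)/2$, which is non-zero and has the required range.

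A face meets the cycle in a subset of a single edge. Whatever the values on that edge, they can be extended around the cycle so that exactly one condition is violated. So $g$ has a zero in every cell. □

## C Remaining proofs

### C.1 Proof of theorem 3.1

Assume statement 1, which says that $\ell\ge5$. By theorem 3.2 with $k=1$, every marginal event is a disjoint union of cells, and hence of members of $\mathcal C(\Delta)$. Together with lemma A.2 this gives statement 2. Clearly statement 2 implies statement 3.

If $\ell\le4$, lemma B.3 gives a non-empty marginal event $e$ whose complement meets every cell. Let $Q$ be the uniform distribution on $\Omega\setminus e$. Partition both $e$ and $\Omega\setminus e$ into members of the generator. Put $\lambda_a=0$ on the parts of $e$, put $\lambda_a=1/|\Omega\setminus e|$ on the parts of the complement, and put $\lambda_a=1$ otherwise. This shows that $Q\in\overline M(\gamma(\mathcal C(\Delta)))$.

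On the other hand, $Q$ gives positive probability to every cell. A factorization of $Q$ over $\mathcal C(\Delta)$ would therefore have only positive factors, contradicting $Q(e)=0$. So statement 3 fails. □

### C.2 Proof of theorem 3.3

Since $G$ has no triangles, every four-cycle is chordless. Also, every $v$-difference of a member of $L(\Delta)$ is a sum of functions of single neighbours of $v$. For a four-cycle $v_1,\dots,v_4$ we write $x_i=\omega_{v_i}$.

**Lemma C.1.** *Let $s_1,s_3$ be signs of $v_1,v_3$, and let $h\in L(\Delta)$. Suppose that the $v_2$-differences of $h$ vanish where $s_1=-s_3$, and that its $v_4$-differences vanish where $s_1=s_3$. Then*

$$h=h_0+\lambda(x_2)(s_1+s_3)+\kappa(x_4)(s_1-s_3), \tag{4}$$

*where $h_0\in L(\Delta)$ depends on neither $x_2$ nor $x_4$.*

*Proof.* A $v_2$-difference is a sum of functions of single variables. It vanishes on the product sets $\{s_1=1,s_3=-1\}$ and $\{s_1=-1,s_3=1\}$, so each summand is constant on each of these sets. The difference is therefore an affine function of $(s_1,s_3)$ vanishing at $(1,-1)$ and $(-1,1)$. That is, it is a multiple of $s_1+s_3$. In the same way, every $v_4$-difference is a multiple of $s_1-s_3$. Take $h_0$ to be $h$ with $x_2$ and $x_4$ fixed. □

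Constants may be added to $\lambda$ and $\kappa$ in (4) at the cost of changing $h_0$.

*Moussouris events are minimal.* Such an event $e$ is marginal, as in example 2.1. Where $s_1=s_3$ it is given by $s_2=s_1$, and where $s_1=-s_3$ it is given by $s_4=s_1$.

Let $h\in L(\Delta)$ vanish outside $e$. A $v_2$-difference of $h$ does not depend on $x_4$. Where $s_1=-s_3$, we may therefore evaluate it at $s_4=-s_1$, and it is zero. The same argument applies to $v_4$, so (4) holds.

Where $s_1=s_3=-s_2$ we have $h_0+2s_1\lambda(x_2)=0$. Thus $\lambda$ depends only on $s_2$, and likewise $\kappa$ depends only on $s_4$. After adding constants we may take $\lambda=as_2$ and $\kappa=bs_4$. Then $h_0=2a$ where $s_1=s_3$, and $h_0=2b$ where $s_1=-s_3$. The $\{v_1,v_3\}$-differences of $h_0$ vanish, so $a=b$. Hence $h=4a\,1_e$, and $e$ is minimal.

*There are no other minimal events.* By lemma A.2, the members of $\mathcal C(\Delta)$ are minimal. Let $e$ be any minimal marginal event, and put $g=1_e$. Let $H$ be the graph on $V$ formed by the edges $\{u,v\}$ for which some $\{u,v\}$-difference of $g$ is non-zero. By lemma A.1, $g$ lies in the space of the graphical model of $H$. If $H$ has no four-cycle, theorem 3.1 shows that $e$ contains a cell, and so $e\in\mathcal C(\Delta)$. We may therefore assume that $v_1,\dots,v_4$ is a four-cycle in $H$.

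For $r=1,3$, call two levels of $v_2$ $r$-equivalent if the corresponding $v_2$-difference of $g$ does not depend on $x_r$. Both equivalence relations have at least two classes. It follows that some pair of levels is inequivalent under both. Indeed, take two levels that are not $1$-equivalent. If they are $3$-equivalent, take a third level outside their $3$-class. It fails to be $1$-equivalent to one of the two.

Let $A$ be the $v_2$-difference of $g$ for such a pair. It has values in $\{-1,0,1\}$ and is a sum of functions of single variables. The summands have integer increments, their ranges add up to at most $2$, and the summands in $x_1$ and $x_3$ are non-constant. Consequently

$$A=\tfrac12(s_1+s_3)$$

for some signs $s_1,s_3$ of $v_1,v_3$. In the same way, some $v_4$-difference of $g$ is $B=\frac12(t_1+t_3)$, for signs $t_1,t_3$ of $v_1,v_3$.

The product of any $v_2$-difference and any $v_4$-difference of $g$ is zero. Otherwise $g$, being additive in the non-adjacent variables $v_2$ and $v_4$, would take three values. In particular $AB=0$, so $s_1(x_1)=s_3(x_3)$ implies $t_1(x_1)=-t_3(x_3)$. Hence $t_1=\psi(s_1)$ and $t_3=-\psi(s_3)$ for a single non-constant function $\psi$ on $\{\pm1\}$. This means that

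$$B=\pm\tfrac12(s_1-s_3).$$

Now $B\ne0$ where $s_1=-s_3$, and $A\ne0$ where $s_1=s_3$. By the statement about products, $g$ satisfies the hypothesis of lemma C.1.

Where $s_1=s_3$, we have $g=h_0+2s_1\lambda(x_2)$. This has values in $\{0,1\}$ and is non-constant in $x_2$. So $\lambda$ takes exactly two values, which differ by $\frac12$. After adding a constant, $\lambda=\frac14s_2$ for a sign $s_2$, and similarly $\kappa=\frac14s_4$. Since $g$ has values in $\{0,1\}$, this forces $h_0=\frac12$ everywhere. Thus

$$g=\tfrac12+\tfrac14\big(s_2(s_1+s_3)+s_4(s_1-s_3)\big),$$

and $e$ is a Moussouris event. □

### C.3 Proofs of corollaries 4.1 and 4.2

Lemma B.3 gives a function with at most $\lfloor(\ell+1)/2\rfloor$ values whose support is not a union of cells. Any such function is non-constant, which gives the matching lower bound for $\ell\le4$. For $\ell\ge5$, the lower bound is theorem 3.2(iv) with $k=\lfloor(\ell-3)/2\rfloor$.

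Suppose that $g\geq0$ defines a facet and that its support contains a cell. Then the facet lies in the proper face on which that cell has probability zero, and so it equals that face. This proves corollary 4.1.

For corollary 4.2, note first that (3) gives $\mu(g)=\sum_{S\in\Delta}\mu_S(g_S)$, with $g_S$ the Möbius components of $g$. So $\mu$ is a well-defined linear functional on $L(\Delta)$. It is non-negative on cell indicators, and $\mu(1)=1$. If $\ell\ge2k+3$, apply theorem 3.2(ii) to $g-\min g$ and to $\max g-g$. This gives both inequalities.

If $\ell\le2k+2$, the function $g$ of lemma B.3 does not lie in the convex cone spanned by the cell indicators. By Farkas' lemma, some linear functional on $L(\Delta)$ is non-negative on all cell indicators and negative on $g$. It is positive on the constant $1$, since otherwise it would vanish on every cell indicator. After normalization, its values on the cells form a consistent family $\mu$ with $\mu(g)<0=\min g$. □
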